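\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,cite}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{Pr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\setF}{\mathcal{F}}
\newcommand{\setR}{\mathcal{R}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\setV}{\mathcal{V}}
\newcommand{\setW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\endprf{\hfill{\vrule height6pt width6pt depth0pt}\medskip}

\title{Limits on the Convergence of Streaming Reconstruction\\ from Non-uniform Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

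\maketitle

\begin{abstract}
We study how quickly a streaming estimate can approach the final least-squares solution when the sample locations and weights may be chosen freely. The signal is expanded in overlapping packets of $N$ orthonormal functions, and each batch has $M$ samples. If $M\geq CN$, every such basis has a well-conditioned weighted sampling design whose error after $\ell$ further batches is at most $3(CN/M)^{\ell/2}$, and is exactly zero once $\ell\geq 20N^2/M$. Our main result is a converse. For each bound on the conditioning and each $N\geq100$, we construct a smooth, time-varying packet basis for which every design obeying that bound, combined with any estimator, has worst-case error at least $c^\ell(N/M)^{(1/2+650M\ell/N^2)\ell}$ at every lag $\ell\leq N^2/(100M)$. In the worst case over bases, exact termination therefore takes $\Theta(N^2/M)$ batches, and the best contraction per batch is $\Theta(\sqrt{N/M})$ until the lag is within a factor $O(\log(M/N))$ of that time. For a shift-invariant basis, we prove the lower bound $(cN/M)^{\ell/2}$ in the smaller range $M\ell(\ell+\log N)\leq cN^2$.
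\end{abstract}

\section{Introduction}

We ask how fast an online least-squares reconstruction can settle on its final answer if we are allowed to design the samples. The setting is that of Romberg \cite{romberg}. A signal is a sum of \emph{packets},
\[
	x(t)=\sum_{k\geq0}\sum_{n=1}^N\alpha_{k,n}\psi_{k,n}(t),
\]
where the $\psi_{k,n}$ are orthonormal and packet $k$ lives on a slight enlargement of $[k,k+1]$. Samples arrive in \emph{batches}, one batch per unit of time. Since neighboring packets overlap, the least-squares estimate of packet $k$ is revised with every later batch. We call the number $\ell$ of later batches the \emph{lag}. By \emph{error} we mean the distance from an estimate at lag $\ell$ to the estimate that uses the whole stream.

The analysis in \cite{romberg} has two steps. First, if the basis is spread evenly in time, then $M\gtrsim N\log N$ random samples per batch make a given block of the normal equations diagonally dominant with high probability. Second, when this holds for all blocks, the error contracts by a factor of order $\sqrt{N\log N/M}$ per batch. Both steps might be wasteful. Random samples need not be the best ones, and the second step bounds a product of $\ell$ matrices by the product of their norms. A designer who knows the basis can try to arrange cancellations in this product.

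Such cancellations exist, and they can be complete. For every packet basis and every $M\geq C_0N$, we give a well-conditioned design with $M$ weighted samples per batch for which the product is zero as soon as $\ell\geq20N^2/M$. With these samples, a streaming algorithm with finite memory returns the exact least-squares solution, whatever noise is present in the data.

Our main result is that for some bases, these cancellations are of almost no help at shorter lags. Fix a bound on the conditioning (with $\Lambda\geq2$ in \eqref{eq:stable} below), and let $N\geq100$ and $M\geq C_0N$. Then the error of the best design and the best estimator, for the worst basis and the worst data of unit energy, is
\[
	\begin{cases}
		\big(\Theta(N/M)\big)^{\ell/2} & \text{if } 1\leq\ell\leq N^2/\big(M\max\{100,\log(M/N)\}\big),\\
		\text{positive} & \text{if } 1\leq\ell\leq N^2/(100M),\\
		\text{zero} & \text{if } \ell\geq 20N^2/M.
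	\end{cases}
\]
The implied constants depend only on the conditioning bound. In the first range, then, sample design can remove the logarithm from the general guarantee in \cite{romberg} and can gain only a constant factor per batch beyond that. The lower bounds allow arbitrary locations and weights, and allow the samples to be shared unevenly among the batches.

The hard basis is smooth and evenly spread, but its packets change with $k$. We also give a hard basis whose packets are translates of one another, for which we prove the same contraction rate when $M\ell(\ell+\log N)\leq cN^2$. No lower bound of this kind holds for every basis: for the lapped orthogonal transform, suitable equally spaced samples make the normal equations diagonal \cite{malvar}.

Section~\ref{sec:designs} defines the bases and sampling designs. Section~\ref{sec:streaming} relates the error at a fixed lag to a matrix product, and Section~\ref{sec:termination} constructs the designs that terminate. Section~\ref{sec:basis} describes the hard bases, and Section~\ref{sec:lower} proves the two lower bounds.

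\subsection*{Related work}

The streaming algorithm and its exponential convergence are due to Hamam and Romberg \cite{hamam} and Romberg \cite{romberg}. A related classical result is the exponential decay of the inverse of a well-conditioned band matrix \cite{demko}. An example showing that such a decay estimate is sharp only needs one bad matrix. Here we need a basis for which all of the matrices available to the designer are bad.

For a single $n$-dimensional function space, the corresponding design problem is understood. The theorem of Batson, Spielman and Srivastava \cite{bss} gives $O(n/\epsilon^2)$ weighted samples whose Gram matrix is within $\epsilon$ of the identity. Applied to each batch, it already removes the logarithm from the contraction factor above. The closest earlier lower bound that we know of is due to Bartel \cite{bartel}, who showed that the worst-case number of samples is $\Theta(\min\{n^2,n/\epsilon^2\})$. That result measures the distance of a Gram matrix from the identity, which gives no lower bound on the streaming error. Indeed, the designs in Section~\ref{sec:termination} terminate with $O(N)$ samples per batch, far fewer than exact discretization requires in the worst case.

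Banded matrices with banded inverses are studied in \cite{strang}, and exact local reconstruction of splines from noiseless samples in \cite{sunzhou}. Our terminating design removes a few directions at each step, in the manner of a deadbeat observer in control theory. It relies on the matrix partial coloring theorem of Reis and Rothvoss \cite{rr}, with linear constraints added as in \cite{jrt,lwz}. The lower bounds use the classical idea of following volumes through a product of Gaussian matrices (see \cite{newman}), along with nets and small-ball estimates \cite{rv}.

\section{Packets and sampling designs}
\label{sec:designs}

Fix an overlap $0<\eta\leq1/2$. A \emph{packet basis} is a sequence of continuous functions $\psi_k:\R\to\R^N$, $k\geq0$, such that $\psi_k$ vanishes outside $(k-\eta,k+1+\eta)$ and the entries of all the $\psi_k$ form an orthonormal system in $L_2(\R)$. We set $\psi_{-1}=0$. The basis is \emph{shift-invariant} if $\psi_k(t)=\psi_0(t-k)$ for $k\geq0$. As in \cite{romberg}, its flatness is
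\[
	\beta=\frac1N\sup_t\sum_k\|\psi_k(t)\|_2^2 .
\]

Batch $k$ occupies $\setT_k=[k-\eta,k+1-\eta)$, where only $\psi_{k-1}$ and $\psi_k$ can be nonzero. A \emph{design} assigns to each batch finitely many locations $t_m\in\setT_k$ and weights $w_m>0$, which we record as a measure $\mu_k=\sum_m w_m\delta_{t_m}$. Let $A_k$ and $B_k$ have rows $\sqrt{w_m}\,\psi_k(t_m)^\T$ and $\sqrt{w_m}\,\psi_{k-1}(t_m)^\T$. The weighted samples are
\[
	y_k=B_k\alpha_{k-1}+A_k\alpha_k+\text{noise},
\]
or $y=\Phi\alpha+\text{noise}$ for the whole stream. Equal weights give the sampling model of \cite{romberg}.

The operator $\Gamma=\Phi^\T\Phi$ is block tridiagonal. Its diagonal blocks $D_k$ and subdiagonal blocks $E_k$ are
\[
	D_k=X_k+Y_k,\qquad X_k=A_k^\T A_k,\qquad Y_k=B_{k+1}^\T B_{k+1},\qquad E_k=A_{k+1}^\T B_{k+1}.
\]
We say that the design is \emph{$\Lambda$-stable} if
\begin{equation}
	\label{eq:stable}
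	\Lambda^{-1}I\preceq\Gamma\preceq\Lambda I .
\end{equation}
This is weaker than strict block diagonal dominance. If $\|D_k-\kappa I\|\leq\kappa\delta$ and $\|E_k\|\leq\kappa\theta$ with $\delta+2\theta<1$, as in \cite[Thm.~6.1]{romberg}, then dividing the weights by $\kappa$ gives \eqref{eq:stable} with $\Lambda=(1-\delta-2\theta)^{-1}$.

Throughout, $M$, $N$ and $\ell$ are positive integers, and singular values are ordered as $\sigma_1\geq\sigma_2\geq\cdots$. We have not tried to optimize numerical constants.

\section{Streaming reconstruction}
\label{sec:streaming}

In this section we show that one matrix product controls the error from both sides: from above for the streaming algorithm, and from below for every estimator.

\subsection{Factorization}

The block LU factorization of $\Gamma$ used in \cite{romberg} starts from $S_0=X_0$ and computes
\begin{equation}
	\label{eq:recursion}
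	Q_k=S_k+Y_k,\qquad U_k=Q_k^{-1}E_k^\T,\qquad S_{k+1}=X_{k+1}-E_kU_k .
\end{equation}
Each $Q_k$ is a Schur complement of a finite section of $\Gamma$, so it obeys the same spectral bounds as $\Gamma$. Also $0\preceq S_k\preceq X_k$. This follows by induction, since $S_{k+1}$ is a Schur complement of $\diag(S_k,0)+[B_{k+1}~A_{k+1}]^\T[B_{k+1}~A_{k+1}]$. Define
\[
	P_{k,\ell}=U_kU_{k+1}\cdots U_{k+\ell-1},\qquad P_{k,0}=I,
\]
and write $K=k+\ell$. If a sequence $z$ satisfies block rows $0,\ldots,K-1$ of $\Gamma z=0$, then elimination gives $z_j=-U_jz_{j+1}$ for $j<K$, and so
\begin{equation}
	\label{eq:back}
	z_k=(-1)^\ell P_{k,\ell}\,z_K .
\end{equation}

\subsection{The error at a fixed lag}

For data $y$ of finite energy, the final least-squares estimate is $\hat\alpha^*=\Gamma^{-1}\Phi^\T y$. The streaming estimates $\hat\alpha_{0|K},\ldots,\hat\alpha_{K|K}$ minimize
\[
	\sum_{j=0}^K\|B_j\alpha_{j-1}+A_j\alpha_j-y_j\|_2^2+\Lambda\|\alpha_K\|_2^2 .
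\]
Only the newest packet is regularized, as suggested in \cite[Sec.~6]{romberg}. The smallest error that any estimator can guarantee at lag $\ell$ is
\[
	\err_{k,\ell}=\inf_f\ \sup_{\|y\|_2\leq1}\|f(y_0,\ldots,y_{k+\ell})-\hat\alpha_k^*\|_2 ,
\]
where $f$ ranges over all functions. Let $H_{k,\ell}$ be the restriction of the linear map $y\mapsto\hat\alpha_k^*$ to data supported on the batches after $k+\ell$. Then $\err_{k,\ell}=\|H_{k,\ell}\|$. Indeed, replacing the unseen data by zero achieves this value, and no estimator can distinguish $y$ from $-y$ when all of $y$ is unseen.

\begin{proposition}
	\label{prop:error}
	For a $\Lambda$-stable design,
	\begin{equation}
		\label{eq:errupper}
		\|\hat\alpha_{k|k+\ell}-\hat\alpha_k^*\|_2\leq2\sqrt\Lambda\,\|P_{k,\ell}\|\,\|y\|_2 .
	\end{equation}
	If at most $r$ eigenvalues of $X_{k+\ell}$ exceed $1/(2\Lambda)$, then for $1\leq i\leq N-r$,
	\begin{equation}
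		\label{eq:errlower}
		\sigma_i(H_{k,\ell})\geq(2\Lambda^3)^{-1/2}\,\sigma_{i+r}(P_{k,\ell}).
	\end{equation}
\end{proposition}

\subsubsection*{Proof of Proposition~\ref{prop:error}}

The two estimates satisfy the same first $K$ block rows of the normal equations, so \eqref{eq:back} applies to their difference. Both normal matrices are at least $\Lambda^{-1}I$, because $X_K+\Lambda I\succeq D_K$. Hence both estimates have norm at most $\sqrt\Lambda\|y\|_2$, and \eqref{eq:errupper} follows.

Applying \eqref{eq:back} to block column $K$ of $\Gamma^{-1}$ gives
\begin{equation}
	\label{eq:green}
	(\Gamma^{-1})_{k,K}=(-1)^\ell P_{k,\ell}\,(\Gamma^{-1})_{K,K}.
\end{equation}
For $v\in\R^N$, let $z_j=(\Gamma^{-1})_{j,k}v$. Then $H_{k,\ell}^\T v$ is the part of $\Phi z$ after batch $K$, and \eqref{eq:green} shows that $\|z_K\|_2\geq\Lambda^{-1}\|P_{k,\ell}^\T v\|_2$. Let $z'$ be $z$ with the blocks before $K$ set to zero. By \eqref{eq:stable},
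\[
	\|H_{k,\ell}^\T v\|_2^2+z_K^\T X_Kz_K=\|\Phi z'\|_2^2\geq\Lambda^{-1}\|z_K\|_2^2 .
\]
For $v$ in a subspace of codimension at most $r$, we have $z_K^\T X_Kz_K\leq\|z_K\|_2^2/(2\Lambda)$. On this subspace $\|H_{k,\ell}^\T v\|_2^2\geq(2\Lambda^3)^{-1}\|P_{k,\ell}^\T v\|_2^2$, and the min-max principle gives \eqref{eq:errlower}.
\endprf

\section{Finite termination}
\label{sec:termination}

We first show what a good design can achieve. No flatness or shift-invariance is needed.

\begin{theorem}
	\label{thm:upper}
	There is an absolute constant $C_0$ such that for every packet basis and every $M\geq C_0N$, some $2$-stable design with at most $M$ samples in each batch satisfies, for all $k\geq0$,
	\[
		\|U_k\|\leq\sqrt{C_0N/M}
		\qquad\text{and}\qquad
		P_{k,\ell}=0\quad\text{whenever}\quad\ell\geq20N^2/M .
	\]
\end{theorem}

By \eqref{eq:errupper}, the streaming error for this design is at most $3(C_0N/M)^{\ell/2}\|y\|_2$, and it vanishes for $\ell\geq20N^2/M$. By \eqref{eq:green}, both $\Gamma$ and $\Gamma^{-1}$ are banded. The design can itself be built online, since each batch is chosen using only the basis and the earlier locations and weights.

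If only the average number of samples were limited, termination would be easy: we could spend $O(N^2)$ samples on an exact quadrature in every $\ell$th batch. The proof below spreads this cost evenly over the batches.

\subsubsection*{Proof of Theorem~\ref{thm:upper}}

We use the following partial coloring theorem, stated for positive semidefinite matrices.

\begin{theorem}{\bf\cite[Thm.~1.1]{lwz}}
	\label{thm:lwz}
	There is an absolute constant $c_0>0$ with the following property. Let $Z_1,\ldots,Z_m$ be positive semidefinite $n\times n$ matrices with $\sum_iZ_i\preceq I$. Then every subspace of $\R^m$ of dimension at least $4m/5$ contains a point $x\in[-1,1]^m$ that has at least $c_0m$ entries equal to $\pm1$ and obeys $\|\sum_ix_iZ_i\|\leq16\sqrt{n/m}$.
\end{theorem}

\noindent\textbf{One batch.}
On a given batch, let $v(t)\in\R^{2N}$ stack the two active packets. Write $W(\mu)=\int vv^\T d\mu$, and let $\overline W$ be the same integral with respect to Lebesgue measure on the batch. We claim that there is a $\mu$ with at most $M$ atoms such that
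\begin{equation}
	\label{eq:sparse}
	(1-\delta)\overline W\preceq W(\mu)\preceq(1+\delta)\overline W,\qquad\delta=C\sqrt{N/M}\leq1/2,
\end{equation}
and such that any $M/5$ or fewer prescribed linear functionals agree on $W(\mu)$ and $\overline W$. Here $C$ is absolute.

The argument is the usual iteration from \cite{rr,lwz}. By Carath\'eodory's theorem, some finitely supported $\mu$ has $W(\mu)=\overline W$. While $\mu$ has $m>M$ atoms, apply Theorem~\ref{thm:lwz} to
\[
	Z_i=w_i\,W(\mu)^{\dagger/2}v(t_i)v(t_i)^\T W(\mu)^{\dagger/2},
\]
where $\dagger$ is the pseudo-inverse. For the subspace, take those $x$ for which the prescribed functionals vanish on $\sum_ix_iw_iv(t_i)v(t_i)^\T$. After changing the sign of $x$ if needed, at least $c_0m/2$ entries equal $-1$. Replacing $w_i$ by $(1+x_i)w_i$ removes these atoms and preserves the functionals. It changes the quadratic form of $W(\mu)$ by a factor within $1\pm16\sqrt{2N/m}$. The values of $m$ decrease geometrically and exceed $M$, so these relative errors sum to $O(\sqrt{N/M})$. This proves the claim when $C_0$ is large enough.

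If every batch obeys \eqref{eq:sparse}, then summing over batches and using orthonormality gives $\|\Gamma-I\|\leq\delta$. The design is then $2$-stable, and $\|U_k\|\leq\delta/(1-\delta)\leq2\delta$.

\medskip\noindent\textbf{Removing a subspace.}
Take $C_0\geq10$ and set $r=\min\{N,\lfloor M/(10N)\rfloor\}$. Suppose that $\mu_0,\ldots,\mu_K$ have been chosen and obey \eqref{eq:sparse}, so that $S_K$ is known. Given an $r$-dimensional subspace $\setF\subseteq\R^N$, we choose $\mu_{K+1}$ so that $U_K^\T\setF=0$.

Let $\overline Y=\int_{\setT_{K+1}}\psi_K\psi_K^\T dt$ and $\overline Q=S_K+\overline Y$. The matrix $\overline Q$ is the value that $Q_K$ would take if all later batches used Lebesgue measure, so $\overline Q\succeq(1-\delta)I$. The packets $\psi_K$ and $\psi_{K+1}$ are orthogonal and overlap only inside $\setT_{K+1}$, so $\int_{\setT_{K+1}}\psi_{K+1}\psi_K^\T dt=0$. We may therefore require, along with \eqref{eq:sparse}, that
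\[
	Y_Ku=\overline Yu\quad\text{and}\quad E_Ku=0\qquad\text{for all }u\in\overline Q^{\,-1}\setF .
\]
These are $2Nr\leq M/5$ linear conditions. For $f\in\setF$ and $u=\overline Q^{\,-1}f$ they give $Q_Ku=f$, and so $U_K^\T f=E_Ku=0$.

\medskip\noindent\textbf{Choosing the subspace.}
For $k\leq K$, let $\setR_{k,K}$ be the range of $P_{k,K-k}^\T$. These spaces depend only on $\mu_0,\ldots,\mu_K$, and
\[
	\setR_{0,K}\subseteq\setR_{1,K}\subseteq\cdots\subseteq\setR_{K,K}=\R^N,\qquad\setR_{k,K+1}=U_K^\T\setR_{k,K}.
\]
Refine this chain to one that has a subspace of every dimension, and let $\setF$ be its $r$-dimensional member. Each $\setR_{k,K}$ either contains $\setF$ or is contained in it. Hence $\dim\setR_{k,K+1}\leq\max\{\dim\setR_{k,K}-r,0\}$ for all $k\leq K$ at once, and $P_{k,\ell}=0$ when $r\ell\geq N$. Either $r=N$ or $r\geq M/(20N)$, so this holds for $\ell\geq20N^2/M$.
\endprf

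\section{A hard packet basis}
\label{sec:basis}

A hard basis has to defeat two strategies. The designer might leave an overlap unsampled, which disconnects the stream, or might sample it so that the coupling cancels. We prevent the first by putting nearly all of the energy of each basis function in its own small box inside an overlap. We prevent the second by covering these boxes with a weak random tail from the next packet.

Fix $\Lambda\geq1$ and $N\geq100$, and set
\[
	J=N^2,\qquad\tau=\frac1{40\Lambda},\qquad d=\lfloor N/8\rfloor\geq N/10 .
\]

\subsection{Construction}

For $j\geq0$, split $[j-\eta,j+\eta)\subseteq\setT_j$ into $N$ equal \emph{boxes}, and split each box into $J$ equal \emph{cells}. Let $b_{j,i,m}$ be a smooth function of unit $L_2$ norm supported inside cell $m$ of box $i$. We take these to be translates of one function, with $b_{j,i,m}^2\leq3NJ/(4\eta)$.

To each cell attach a vector $\xi_{j,i,m}$ drawn uniformly from $[-1,1]^N$. We use two ensembles. In the \emph{periodic} one, the vectors are independent for $0\leq j<N$ and repeat with period $N$ in $j$. In the \emph{shift-invariant} one, they are independent over $(i,m)$ and do not depend on $j$. Center them within each box, $\zeta_{j,i,m}=\xi_{j,i,m}-J^{-1}\sum_{m'}\xi_{j,i,m'}$, and define
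\[
	\phi_k(t)=\frac1{\sqrt J}\sum_{i=1}^N\sum_{m=1}^J\Big(b_{k+1,i,m}(t)\,\ve_i+\frac\tau{\sqrt N}\,b_{k,i,m}(t)\,\zeta_{k,i,m}\Big),
\]
where $\ve_i$ is the $i$th standard basis vector. Centering makes $\int\phi_{k+1}\phi_k^\T dt=0$, and packets further apart have disjoint supports. Within a packet the Gram matrix is
\[
	\Omega_k=\int\phi_k\phi_k^\T dt=I+\frac{\tau^2}{NJ}\sum_{i,m}\zeta_{k,i,m}\zeta_{k,i,m}^\T\succeq I .
\]
Thus $\psi_k=\Omega_k^{-1/2}\phi_k$ is a $C^\infty$ packet basis. The entries of $\zeta$ lie in $[-2,2]$, so $\beta\leq\frac3{4\eta}(1+4\tau^2)\leq1/\eta$.

For each $k$ we have $\sum\zeta\zeta^\T\preceq\sum\xi\xi^\T$ and $\E\|(NJ)^{-1}\sum\xi\xi^\T-I/3\|_F^2\leq1/N$. By Markov's inequality, this Frobenius norm exceeds $3$ with probability at most $1/(9N)$. So in either ensemble, with probability at least $8/9$,
\begin{equation}
	\label{eq:gram}
	I\preceq\Omega_k\preceq2I\qquad\text{for all }k.
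\end{equation}

It is easier to compute with $\phi_k$ than with $\psi_k$. In the proofs that follow, the matrices $\Gamma,D,X,Y,E,S,Q,U,P$ are formed from the $\phi_k$, and a superscript $\psi$ marks those formed from the orthonormal basis. Under \eqref{eq:gram}, a $\Lambda$-stable design has
\begin{equation}
	\label{eq:rawstable}
	\Lambda^{-1}I\preceq\Gamma\preceq2\Lambda I,\qquad P^\psi_{k,\ell}=\Omega_k^{1/2}P_{k,\ell}\,\Omega_{k+\ell}^{-1/2},\qquad\tr X_j^\psi\leq\tr X_j .
\end{equation}

\subsection{The coupling matrices}

The design enters only through the \emph{loads} $p_{j,i,m}=J^{-1}\int b_{j,i,m}^2\,d\mu_j$. A batch has no more nonzero loads than it has samples. With $a_{j,i}=\sum_mp_{j,i,m}$, we have for $j\geq1$
\begin{equation}
	\label{eq:blocks}
	Y_{j-1}=\diag_i(a_{j,i}),\quad
	X_j=\frac{\tau^2}N\sum_{i,m}p_{j,i,m}\,\zeta_{j,i,m}\zeta_{j,i,m}^\T,\quad
	E_{j-1}=\frac\tau{\sqrt N}\sum_{i,m}p_{j,i,m}\,\zeta_{j,i,m}\ve_i^\T .
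\end{equation}

Stability forces a sample into every box. For $j\geq1$, the upper bound in \eqref{eq:rawstable} gives $a_{j,i}\leq2\Lambda$, so each diagonal entry of $X_j$ is at most $8\Lambda\tau^2=1/(200\Lambda)$. The lower bound, applied to the diagonal of $D_{j-1}$, then gives
\begin{equation}
	\label{eq:boxes}
	1/(2\Lambda)\leq a_{j,i}\leq2\Lambda\qquad\text{for }j\geq2 .
\end{equation}
Since $\tr X^\psi_j\leq N/(200\Lambda)$, we may take $r=\lfloor N/100\rfloor$ in Proposition~\ref{prop:error}. As $\lceil N/12\rceil+r\leq d$, every $\Lambda$-stable design satisfies, under \eqref{eq:gram},
\begin{equation}
	\label{eq:transfer}
	\sigma_{\lceil N/12\rceil}(H_{k,\ell})\geq(4\Lambda^3)^{-1/2}\,\sigma_d(P_{k,\ell}).
\end{equation}
Here and below, $H_{k,\ell}$ always refers to the orthonormal basis.

Call the loads in a batch \emph{admissible} if $1/(2\Lambda)\leq a_{j,i}\leq3\Lambda$ for all $i$ and at most $N^2/2$ of them are nonzero. Let $\rho_{j,i}$ be the number of nonzero loads in box $i$, and write
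\[
	(p_{j,i,m}-a_{j,i}/J)_{m=1}^J=s_{j,i}\,v_{j,i},\qquad s_{j,i}\geq0,\quad\|v_{j,i}\|_2=1 .
\]
For admissible loads, $\rho_{j,i}\leq J/2$, and the Cauchy--Schwarz inequality gives
\begin{equation}
	\label{eq:s}
	s_{j,i}^2\geq a_{j,i}^2\Big(\frac1{\rho_{j,i}}-\frac1J\Big)\geq\frac1{8\Lambda^2\rho_{j,i}} .
\end{equation}
This inequality is the source of the factor $\sqrt{N/M}$. From \eqref{eq:blocks},
\begin{equation}
	\label{eq:factor}
	U_{j-1}^\T=\tau\,G_j\Sigma_jQ_{j-1}^{-1},\qquad\Sigma_j=\diag_i(s_{j,i}),\qquad G_j\ve_i=\frac1{\sqrt N}\sum_mv_{j,i,m}\,\xi_{j,i,m}.
\end{equation}

Suppose that the loads are fixed before the $\xi$ are drawn. Then the entries of $\sqrt N\,G_j$ are independent, and the density $g$ of each one obeys
\begin{equation}
	\label{eq:density}
	g(x)\leq3e^{-x^2/2}.
\end{equation}
To see this, note that an entry is a unit-norm combination of independent uniform variables on $[-1,1]$. Its density is even and log-concave with variance $1/3$. A log-concave density of variance $1$ is at most $1$ \cite[Lemma~5.5]{lv}, so $g\leq\sqrt3$, which proves \eqref{eq:density} for $|x|\leq1$. Since $\sinh(t)/t\leq e^{t^2/6}$, the entry exceeds $u>0$ with probability at most $e^{-3u^2/2}$. For $x\geq1$, monotonicity of $g$ on $[2x/3,x]$ then gives $g(x)\,x/3\leq e^{-2x^2/3}$, which proves the rest.

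\subsection{From one batch to many: volumes}

For a matrix $Z$ and a subspace $\setV$, let $Z|\setV$ be the restriction of $Z$ to $\setV$, and define
\[
	\vol(Z|\setV)=\prod_{i=1}^{\dim\setV}\sigma_i(Z|\setV),\qquad
	\vol_-(Z|\setV)=\prod_{i=1}^{\dim\setV}\min\{1,\sigma_i(Z|\setV)\}.
\]
The first quantity is multiplicative under composition of injective maps. By interlacing,
\begin{equation}
	\label{eq:interlace}
	\vol(Z|\setV')\geq\vol_-(Z|\setV')\geq\vol_-(Z|\setV)\qquad\text{for }\setV'\subseteq\setV .
\end{equation}
From now on we write $q=\sqrt{N/M}$.

\begin{lemma}
	\label{lem:volume}
	Suppose that the loads in batches $k+1,\ldots,k+\ell$ are admissible, with at most $M\ell$ nonzero loads in total. Let $Q_k,\ldots,Q_{k+\ell-1}$ be positive definite matrices with trace at most $5\Lambda N$, and define $P=U_k\cdots U_{k+\ell-1}$ by \eqref{eq:factor}. Let $\setV_k$ be a $2d$-dimensional subspace on which $P^\T$ is injective, and set $\setW_j=\Sigma_jQ_{j-1}^{-1}\setV_{j-1}$ and $\setV_j=G_j\setW_j$. Then
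	\[
		\sigma_d(P)\geq(c_1q)^\ell\prod_{j=k+1}^{k+\ell}\vol_-(G_j|\setW_j)^{1/d},\qquad c_1=\frac\tau{450\Lambda^2}.
	\]
\end{lemma}

To prove the lemma, let $M_j=\sum_i\rho_{j,i}$. On any $d$-dimensional subspace, the inequality of arithmetic and geometric means and \eqref{eq:s} give
\[
	\vol(Q_{j-1}^{-1}|\,\cdot\,)\geq\Big(\frac d{5\Lambda N}\Big)^d\geq(50\Lambda)^{-d},\qquad
	\vol(\Sigma_j|\,\cdot\,)\geq\Big(\frac d{8\Lambda^2M_j}\Big)^{d/2}\geq\Big(\frac{\sqrt{N/M_j}}{9\Lambda}\Big)^d .
\]
Also $\prod_jM_j\leq M^\ell$. Using \eqref{eq:interlace}, every $d$-dimensional $\setV'\subseteq\setV_k$ therefore has
\[
	\vol(P^\T|\setV')\geq(c_1q)^{d\ell}\prod_j\vol_-(G_j|\setW_j).
\]
Take $\setV'$ to be the span of the last $d$ right singular vectors of $P^\T|\setV_k$. The left side is then at most $\sigma_d(P)^d$.
\endprf

\section{Lower bounds on the reconstruction error}
\label{sec:lower}

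The designer sees the basis before choosing the samples, so we need estimates that hold for all loads at once. In the periodic ensemble, we treat $\ell$ batches together and use their independence. In the shift-invariant ensemble, we treat one batch at a time.

\subsection{Time-varying packets}

\begin{theorem}
	\label{thm:lower}
	For every $\Lambda\geq1$ there is a $c=c(\Lambda)>0$ such that the following holds. For every $N\geq100$ and $0<\eta\leq1/2$, there is a $C^\infty$ packet basis with $\beta\leq1/\eta$ for which
	\begin{equation}
		\label{eq:main}
		\err_{k,\ell}\ \geq\ \sigma_{\lceil N/12\rceil}(H_{k,\ell})\ \geq\ \left[c\left(\frac NM\right)^{\frac12+650\frac{M\ell}{N^2}}\right]^\ell
	\end{equation}
	whenever $k\geq1$, $M\geq N$, $M\ell\leq N^2/100$, and the design is $\Lambda$-stable with at most $M\ell$ samples in batches $k+1,\ldots,k+\ell$ together.
\end{theorem}

One basis serves for all $k$, $\ell$ and $M$, and there is no limit on the number of samples outside the $\ell$ batches. When $M\ell\log(M/N)\leq N^2$, the second term in the exponent only changes $c$, and \eqref{eq:main} matches the rate in Theorem~\ref{thm:upper}. In the whole range, \eqref{eq:main} rules out termination, so the lag in Theorem~\ref{thm:upper} is optimal up to an absolute constant. This gives the three cases listed in the introduction. We do not know whether the second term in the exponent is needed.

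Because \eqref{eq:main} bounds a fixed fraction of the singular values, the slow convergence also shows up under random noise. If independent standard Gaussian noise is added to the entries of $y=\Phi\alpha$, then the unseen noise is independent of the observed data, and every estimator obeys
\[
	\E\|f(y_0,\ldots,y_{k+\ell})-\hat\alpha_k^*\|_2^2\geq\|H_{k,\ell}\|_F^2\geq\frac N{12}\,\sigma_{\lceil N/12\rceil}(H_{k,\ell})^2 .
\]
For comparison, $\E\|\hat\alpha_k^*-\alpha_k\|_2^2\leq\Lambda N$.

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

We use the periodic ensemble. Fix $k,\ell,M$ as in the theorem, and put $K=k+\ell$ and $u=M\ell/N^2\leq1/100$. Since $\ell\leq N/100$, the vectors $\xi$ in batches $k+1,\ldots,K$ are independent.

Let $p$ be an array of admissible loads on these batches with at most $M\ell$ nonzero entries. Run \eqref{eq:recursion} with the blocks \eqref{eq:blocks}, starting from the artificial value $S_k=2\Lambda I$, and call the resulting product $\widetilde P(p)$. In this recursion $Q_j\succeq Y_j\succ0$ and $\tr Y_j\leq3\Lambda N$. We also have $\tr S_j\leq2\Lambda N$, since for $j>k$ this trace is at most $\tr X_j\leq12\tau^2\Lambda N$. So Lemma~\ref{lem:volume} applies to $\widetilde P(p)$.

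\medskip\noindent\textbf{A fixed array of loads.}
We first show that for fixed $p$ and every $\delta>0$,
\begin{equation}
	\label{eq:smallball}
	\Prob\big[\sigma_d(\widetilde P(p))\leq(\delta q)^\ell\big]\leq(C_1\delta)^{N^2\ell/50},\qquad C_1=9^{50}/c_1 .
\end{equation}
Fix any $\setV_k$ of dimension $2d$. Each $G_j$ is almost surely invertible. The space $\setW_j$ depends only on the vectors $\xi$ in batches $k+1,\ldots,j-1$, and $G_j$ is independent of these. By \eqref{eq:density}, the joint density of the entries of $\sqrt N\,G_j$ is at most $8^{N^2}$ times the standard Gaussian density. Let $Z$ be an $N\times2d$ standard Gaussian matrix. Rotation invariance and the inequality $1/\min\{1,x\}\leq e^x/x$ give, conditionally on batches $k+1,\ldots,j-1$,
\[
	\E\big[\vol_-(G_j|\setW_j)^{-2d}\big]\leq8^{N^2}\,\E\Big[\det(Z^\T Z/N)^{-d}\exp\big(d\|Z\|_F^2/N\big)\Big].
\]
The determinant of $Z^\T Z$ is a product of independent $\chi^2$ variables with $N,\ldots,N-2d+1$ degrees of freedom. For integers $s<m/2$ we have $\E(\chi_m^2)^{-s}=\prod_{i=1}^s(m-2i)^{-1}$. Since $d\leq N/8$,
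\[
	\E\det(Z^\T Z/N)^{-2d}\leq\Big(\frac N{N-6d}\Big)^{4d^2}\leq4^{4d^2},\qquad
	\E e^{2d\|Z\|_F^2/N}=\Big(1-\frac{4d}N\Big)^{-dN}\leq2^{dN}.
\]
By Cauchy--Schwarz, the conditional expectation is at most $8^{N^2}2^{N^2/8}\leq9^{N^2}$. Iterating over $j$,
\[
	\E\prod_{j=k+1}^K\vol_-(G_j|\setW_j)^{-2d}\leq9^{N^2\ell}.
\]
Lemma~\ref{lem:volume} and Markov's inequality now bound the probability in \eqref{eq:smallball} by $9^{N^2\ell}(\delta/c_1)^{2d^2\ell}$. As $2d^2\geq N^2/50$, this proves \eqref{eq:smallball} for $\delta\leq c_1$. For larger $\delta$ it is trivial.

\medskip\noindent\textbf{A grid of loads.}
For $\delta\leq1$ to be chosen, let $\epsilon=(\delta q)^\ell/(6\Lambda^3N^2)$. Consider the arrays $p$ as above whose entries are multiples of $\epsilon$. There are $N^3\ell\leq N^4$ cells, so the number of these arrays is at most
\[
	(4\Lambda N^4/\epsilon)^{M\ell}=\big(24\Lambda^4N^6(\delta q)^{-\ell}\big)^{M\ell}.
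\]
Let $\pi$ be the probability that the event in \eqref{eq:smallball} occurs for at least one of them. From $\log N=\log(N^2/M)+2\log(1/q)$ and $x\log(1/x)\leq1/2$, we get $6(M/N^2)\log N\leq3+12u\log(1/q)$. The union bound therefore gives
\[
	\frac{\log\pi}{N^2\ell}\leq C_2+13u\log\frac1q-\Big(\frac1{50}-u\Big)\log\frac1\delta,
	\qquad C_2=3+\log(24\Lambda^4)+\frac{\log C_1}{50}.
\]
We choose
\begin{equation}
	\label{eq:delta}
	\delta=e^{-100(C_2+1)}\,q^{1300u},
\end{equation}
so that $\pi\leq e^{-N^2}$. By periodicity, there are at most $N^4$ triples $(k,\ell,M)$ to consider. Since $N^4e^{-N^2}<8/9$, some realization of the basis satisfies \eqref{eq:gram} and has
\begin{equation}
	\label{eq:grid}
	\sigma_d(\widetilde P(p))>(\delta q)^\ell
\end{equation}
for every triple and every array in its grid. We fix this realization.

\medskip\noindent\textbf{Removing the past.}
Now take a $\Lambda$-stable design as in the theorem. By \eqref{eq:boxes}, its loads $p$ on batches $k+1,\ldots,K$ are admissible. The true $S_k$ depends on all of the earlier samples, but we show that it has only a bounded effect.

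Let $R$ be the block tridiagonal matrix with diagonal blocks $Q_k,D_{k+1},\ldots,D_{K-1}$ and subdiagonal blocks $E_k,\ldots,E_{K-2}$. It is a Schur complement of a finite section of $\Gamma$, so $R\succeq\Lambda^{-1}I$. The elimination that gave \eqref{eq:back} shows that
\begin{equation}
	\label{eq:corner}
	P_{k,\ell}=(-1)^{\ell-1}(R^{-1})_{k,K-1}\,E_{K-1}^\T .
\end{equation}
The same formula gives $\widetilde P(p)$ if we replace $R$ by the matrix $\widetilde R\succeq R$ obtained by adding $2\Lambda I-S_k$ to the first diagonal block. The identity $\widetilde R^{-1}=R^{-1}-\widetilde R^{-1}(\widetilde R-R)R^{-1}$ yields
\[
	\widetilde P(p)=\big(I-(\widetilde R^{-1})_{k,k}(2\Lambda I-S_k)\big)P_{k,\ell}.
\]
The first factor has norm at most $3\Lambda^2$, so $\sigma_d(P_{k,\ell})\geq\sigma_d(\widetilde P(p))/(3\Lambda^2)$.

\medskip\noindent\textbf{Rounding.}
Round each nonzero entry of $p$ up to a multiple of $\epsilon$. The result $p'$ is admissible and belongs to the grid. By \eqref{eq:blocks}, each load multiplies a positive semidefinite rank-one matrix of norm at most $1+4\tau^2\leq2$. Rounding therefore adds to $\widetilde R$ a positive semidefinite matrix of norm at most $\epsilon N^2$, and changes $E_{K-1}$ by at most $\epsilon N^2$. Using \eqref{eq:corner} and $\|E_{K-1}\|\leq2\Lambda$,
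\[
	\|\widetilde P(p')-\widetilde P(p)\|\leq(2\Lambda^3+\Lambda)\,\epsilon N^2\leq\tfrac12(\delta q)^\ell .
\]
With \eqref{eq:grid}, this gives $\sigma_d(P_{k,\ell})\geq(\delta q)^\ell/(6\Lambda^2)$. Substituting \eqref{eq:delta} and applying \eqref{eq:transfer} proves \eqref{eq:main}.
\endprf

\subsection{Shift-invariant packets}

The random sampling guarantee \cite[Prop.~5.2]{romberg} is stated for packets that are translates of one another. The factor $\sqrt{N/M}$ cannot be improved under that assumption either, for a shorter range of lags.

\begin{theorem}
	\label{thm:shift}
	For every $\Lambda\geq1$ there is a $c=c(\Lambda)>0$ such that the following holds. For every $N\geq100$ and $0<\eta\leq1/2$, there is a shift-invariant $C^\infty$ packet basis with $\beta\leq1/\eta$ for which
	\[
		\err_{k,\ell}\ \geq\ \sigma_{\lceil N/12\rceil}(H_{k,\ell})\ \geq\ (cN/M)^{\ell/2}
	\]
	whenever $k\geq1$, $M\geq N$, $M\ell(\ell+\log N)\leq cN^2$, and the design is $\Lambda$-stable with at most $M$ samples in each of the batches $k+1,\ldots,k+\ell$.
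\end{theorem}

The design itself need not be shift-invariant. At the sampling rate $M\asymp N\log N$ of \cite{romberg}, the theorem covers lags up to order $\sqrt{N/\log N}$. We do not know whether the range $\ell\lesssim N^2/M$ of Theorem~\ref{thm:lower} can be reached with a shift-invariant basis.

\subsubsection*{Proof of Theorem~\ref{thm:shift}}

We use the shift-invariant ensemble and the following result.

\begin{theorem}{\bf\cite[Thm.~1.1]{rv}}
	\label{thm:rv}
	If a random vector has independent entries whose densities are bounded by $b$, then its orthogonal projection onto an $m$-dimensional subspace has density at most $(Cb)^m$, where $C$ is an absolute constant.
\end{theorem}

For an integer $L\geq1$ and an $N\times N$ matrix $G$, define
\[
	F_L(G)=\sum_{i=1}^N\min\big\{L,\ \log_+(1/\sigma_i(G))\big\},\qquad\log_+x=\max\{0,\log x\}.
\]
We will show that $F_L(G_j)=O(N)$ for all designs at once.

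\medskip\noindent\textbf{A fixed batch of loads.}
Fix admissible loads on one batch, and let $G$ be the matrix in \eqref{eq:factor}. Let $h_m$ be the distance of column $N-m+1$ from the span of the earlier columns. This span almost surely has codimension $m$. By \eqref{eq:density}, Theorem~\ref{thm:rv}, and the formula for the volume of a ball, there is an absolute $C_3\geq1$ such that
\[
	T_m=\log_+\frac{\sqrt{m/N}}{C_3h_m}\qquad\text{obeys}\qquad\Prob[T_m>x]\leq e^{-mx}\quad(x\geq0),
\]
conditionally on the earlier columns. For $m>N/L$, the conditional expectation of $e^{NT_m/(2L)}$ is then at most $2$. Hence $\sum_{m>N/L}T_m\leq N$ except with probability $2^Ne^{-N^2/(2L)}$. The remaining indices contribute at most $N$ to $\sum_m\min\{L,T_m\}$. Since $\sum_m\log(N/m)\leq N$, outside the exceptional event we have
\[
	\sum_m\min\{L,\log(1/h_m)\}\leq(3+\log C_3)N .
\]

Applying Gram--Schmidt to the columns of $G$ stacked on $e^{-L}I$ shows that
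\[
	\det(G^\T G+e^{-2L}I)^{1/2}\geq\prod_m\max\{e^{-L},h_m\}.
\]
For every $\sigma>0$ we also have $\min\{L,\log_+(1/\sigma)\}\leq-\frac12\log(\sigma^2+e^{-2L})+1+\sigma^2$. Together these give
\[
	F_L(G)\leq\sum_m\min\{L,\log(1/h_m)\}+N+\|G\|_F^2 .
\]
By \eqref{eq:density}, each entry $x$ of $\sqrt N\,G$ has $\E e^{x^2/4}\leq e^3$, so $\|G\|_F^2\leq16N$ except with probability $e^{-N^2}$. Thus for an absolute integer constant $C_4$,
\begin{equation}
	\label{eq:onebatch}
	\Prob[F_L(G)>C_4N]\leq2^{N+1}e^{-N^2/(2L)} .
\end{equation}

\medskip\noindent\textbf{All loads.}
Let $\epsilon=e^{-L}/(4\Lambda N^4)$. At most $(16\Lambda^2N^7e^L)^M$ admissible arrays on one batch have $M$ or fewer nonzero entries, all of them multiples of $\epsilon$. Suppose that
\begin{equation}
	\label{eq:range}
	M\geq N\qquad\text{and}\qquad ML(L+\log N)\leq c_2N^2,
\end{equation}
where $c_2=c_2(\Lambda)\leq1/2$ is small enough. Then the union of the events in \eqref{eq:onebatch} over this grid has probability at most $e^{-N^2/(4L)}\leq e^{-N}$. There are at most $N^3$ pairs $(L,M)$ obeying \eqref{eq:range}, and $N^3e^{-N}<8/9$. We can therefore fix a realization for which \eqref{eq:gram} holds and none of these events occurs.

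Take a batch $j\geq2$ of a $\Lambda$-stable design that has at most $M$ samples, and round its loads up to the grid. The load vector of each box moves by at most $\epsilon N$, and $s_{j,i}\geq1/(2\Lambda N)$ by \eqref{eq:s}. So each $v_{j,i}$ moves by at most $4\Lambda N^2\epsilon$, and $G_j$ moves by at most $4\Lambda N^4\epsilon=e^{-L}$ in operator norm. Each term of $F_L$ is an $e^L$-Lipschitz function of a singular value. With $C_5=C_4+1$, we conclude that under \eqref{eq:range},
\begin{equation}
	\label{eq:uniform}
	F_L(G_j)\leq C_5N .
\end{equation}

\medskip\noindent\textbf{The product.}
Set $L=2C_5\ell$. If $c$ is small enough, the hypothesis of the theorem implies \eqref{eq:range}. By \eqref{eq:uniform}, at most $N/(2\ell)$ singular values of $G_j$ are $e^{-L}$ or smaller. Let $\setF_j$ be the span of the right singular vectors for the others, so that $\vol_-(G_j|\setF_j)\geq e^{-C_5N}$. The conditions
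\[
	\Sigma_jQ_{j-1}^{-1}P_{k,j-1-k}^\T\,v\in\setF_j,\qquad j=k+1,\ldots,k+\ell,
\]
define a subspace of vectors $v$ of dimension at least $N/2\geq2d$. Choose $\setV_k$ of dimension $2d$ inside it. Then $P_{k,\ell}^\T$ is injective on $\setV_k$ and $\setW_j\subseteq\setF_j$ for each $j$. Since $\tr Q_j\leq2\Lambda N$ by \eqref{eq:rawstable}, Lemma~\ref{lem:volume} and \eqref{eq:interlace} give
\[
	\sigma_d(P_{k,\ell})\geq\big(c_1e^{-10C_5}q\big)^\ell .
\]
The theorem follows from \eqref{eq:transfer}.
\endprf

\end{document}
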